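# FGRPO Can Learn Backwards: Gradient Reversal under Reward-Driven Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated GRPO (FGRPO) weights each client by its *relative performance gain* (RPG) and is known to approach stationarity up to an error floor. We show that, under the same assumptions, this result cannot be strengthened to a nontrivial guarantee on final accuracy. We consider binary rewards, no KL penalty, and small step sizes, including those of the original analysis. For at least two clients, any group size $K\ge4$ and any RPG hyperparameters, we construct a smooth one-parameter policy on $2K-1$ prompts with two different response lengths. All clients hold the same data, and the GRPO objective has no stationary point. From every initialization, uniform weights drive the accuracy on every prompt to one, whereas FGRPO drives it to zero. For identical clients, $K=4$ is the smallest group size that permits this reversal. More generally, for any rule that computes weights from rewards with exponentially fading memory, either the mean update ascends a fixed objective, or there is an instance on which all accuracies tend to zero.

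## 1 Introduction

*Group relative policy optimization* (GRPO) [2] trains a language model by comparing several responses to one prompt. When the prompts belong to different owners, GRPO can be run inside *federated learning* (FL) [3], and the server must decide how to weight the clients. Recent methods read these weights off the rewards. FGRPO, due to Chen et al. [1], favors clients whose reward exceeds their own moving average. Fed-GRPO [4] favors clients whose rewards are dispersed.

For the loss $F$, Chen et al. prove [1, Theorem 3.7] that

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^{[t]})\|^2\le O(T^{-1/2})+\frac{4c_{\max}^2}{c_{\min}^2}\,e^{2h_{\max}/\tau_{\min}}\Big(\kappa^2+\frac{\sigma^2}{E}\Big).\tag{1}
$$

Here $\kappa^2$ measures heterogeneity, $\sigma^2$ is the gradient variance, and $E$ is the number of local steps. The prefactor depends on the preconditioner and the RPG scores. With fixed but mismatched weights, such a floor means that the method optimizes a distorted objective [5]. One might expect the same of RPG, since its weights are positive and treat identical clients symmetrically. Can (1) be improved to say that FGRPO ends near a good policy, or at least not far below its starting point?

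In this paper, we show that it cannot. Our results concern binary rewards, no KL penalty and small step sizes:

- **Gradient reversal.** For $N\ge2$ clients, group size $K\ge4$ and any RPG hyperparameters, there is an instance with $\kappa=0$ on which the mean update of FGRPO opposes the gradient *at every parameter value*. From any start, FGRPO approaches the worst policy and uniform weighting approaches the best (Theorem 3.3).
- **A sharp threshold.** With identical clients, the mean update follows the gradient when $K=2$. When $K=3$, all accuracies can collapse to zero, but the gradient cannot be reversed everywhere along the way. With different clients, collapse occurs for every $K\ge2$ (Theorem 3.4).
- **A dichotomy.** One linear-algebraic condition decides whether a reward-driven rule with fading memory has an objective or can collapse (Theorem 4.1). Collapse persists when the RPG weights are delayed ($N\ge3$, different clients). It also occurs for weights proportional to reward dispersion ($K\ge4$, identical clients).

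These are worst-case constructions. The logits are nonlinear functions built for the given hyperparameters, and the prompts have two different response lengths, which GRPO's length normalization distinguishes. We do not claim that collapse is typical in practice.

Sec. 2 gives the model, Sec. 3 the results for FGRPO, and Sec. 4 their extension to other rules. Sec. 5 reviews earlier work and Sec. 6 concludes. The proofs are in Appendix A.

## 2 System Model and Preliminaries

### 2.1 Federated Learning

We use the algorithm of [1], with $N\ge2$ clients. In round $t$, client $i$ starts from $\theta^{[t]}$, takes $E$ ascent steps of size $\hat\alpha$, and returns $\theta_i^{[t]}$. Given weights $\omega^{[t]}$, the server computes

$$
\begin{aligned}
\Delta^{[t]}&=\textstyle\sum_i\omega_i^{[t]}(\theta_i^{[t]}-\theta^{[t]}), &
m^{[t]}&=\beta_1m^{[t-1]}+(1-\beta_1)\Delta^{[t]},\\
v^{[t]}&=\beta_2v^{[t-1]}+(1-\beta_2)(\Delta^{[t]})^2, &
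\theta^{[t+1]}&=\theta^{[t]}+\alpha\, m^{[t]}/(\sqrt{v^{[t]}}+\epsilon_{\rm A}).
\end{aligned}
$$

Here $m^{[-1]}=v^{[-1]}=0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon_{\rm A}>0$.

Let $\bar R_i^{[t]}$ be the mean reward of client $i$ over its last $W\le E$ local steps. The RPG rule is

$$
\begin{aligned}
D_i^{[t]}&=\bar R_i^{[t]}-\varphi_i^{[t-1]}, &
\varphi_i^{[t]}&=\varphi_i^{[t-1]}+\lambda D_i^{[t]},\\
\sigma_i^{[t]}&=\mathrm{clip}\big(\iota\sigma_i^{[t-1]}+(1-\iota)|D_i^{[t]}|,\sigma_{\min},\sigma_{\max}\big), &
h_i^{[t]}&=D_i^{[t]}/(\sigma_i^{[t]}+\epsilon_{\rm R}),
\end{aligned}
$$

with $\omega_i^{[t]}\propto\exp(h_i^{[t]}/\tau^{[t]})$. The temperature $\tau^{[t]}$ decays exponentially from $\tau_{\max}$ to $\tau_{\min}>0$. We allow any $\lambda,\iota\in(0,1]$, $0<\sigma_{\min}\le\sigma_{\max}$ and $\epsilon_{\rm R}\ge0$. All clients share fixed initial values $\varphi^{[-1]}\in[0,1]$ and $\sigma^{[-1]}\in[\sigma_{\min},\sigma_{\max}]$.

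### 2.2 GRPO

Client $i$ holds a finite set $\mathcal D_i$ of prompts. Prompt $q$ has one correct response (reward 1) and one incorrect response (reward 0), both of $\ell_q$ tokens. The policy chooses between them at the first token, and is correct with probability

$$p_q(\theta)=1/(1+e^{-z_q(\theta)}).$$

We call $p_q$ the *accuracy* on $q$. A local step draws $B$ prompts independently and uniformly from $\mathcal D_i$, samples a group of $K\ge2$ responses to each, and averages the group gradients.

The score of a response with reward $r_k$ is $(r_k-p_q)\nabla z_q$. Without a KL penalty, the on-policy gradient of a group with $S$ correct responses is therefore

$$
\frac1K\sum_{k=1}^K\frac{A_k}{\ell_q}\nabla\log\pi_\theta(o_k\mid q)=\frac{a_S}{\ell_q}\nabla z_q,\qquad a_s=\frac{\sqrt{s(K-s)}}K.\tag{2}
$$

Here $A_k$ is the standardized reward, taken to be zero if all rewards in the group agree. We call $S$ the *count* of the group.

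Write $\mathrm{Bin}_s(p)=\binom Ksp^s(1-p)^{K-s}$. For $1\le s\le K-1$, define

$$
\psi_s(p)=a_s\int_0^p\frac{\mathrm{Bin}_s(x)}{x(1-x)}\,dx,\qquad
Y_{i,s}=\frac1{N|\mathcal D_i|}\sum_{q\in\mathcal D_i}\frac{\psi_s(p_q)}{\ell_q}.
$$

By (2), client $i$ computes unbiased gradients of $J_i=N\sum_sY_{i,s}$, as in Davis and Recht [6]. The global objective is $J=\frac1N\sum_iJ_i$, and the loss in (1) is $F=-J$. The objective is strictly increasing in every accuracy and tends to zero when all accuracies do.

## 3 Gradient Reversal

### 3.1 Overview

A group with a high count raises the weight of the update that contains it. On average, the server therefore reweights groups according to their counts. A fixed reweighting would define another increasing objective. Under RPG, however, the reweighting varies with the current distribution of counts.

This variation allows closed loops of accuracy vectors that the mean update traverses in one direction. By inserting many small loops into a path from full accuracy to zero accuracy, we obtain a curve that FGRPO follows downward. When $K\ge4$, there is enough freedom to make $J$ decrease strictly along the whole curve. The policy parameter is the position on this curve.

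### 3.2 The Mean Update

Let $S^{[t]}$ be the array of all $NEB$ counts in round $t$. A *rule* assigns a probability vector $\omega^{[t]}=\Omega_t(S^{[0]},\dots,S^{[t]})$ to each history. It has *fading memory* if there are $C_0>0$ and $\rho<1$ such that, for all histories and all $t\ge k$,

$$
\|\Omega_t(S^{[0]},\dots,S^{[t]})-\Omega_k(S^{[t-k]},\dots,S^{[t]})\|_1\le C_0\rho^k.\tag{3}
$$

RPG has this property (Lemma A.6).

Let $\nu=(\nu_1,\dots,\nu_N)$ be laws on $\{0,\dots,K\}$. Feed the rule independent counts for rounds $0,\dots,k$, with law $\nu_i$ at client $i$. In round $k$, choose one of client $i$'s $EB$ groups uniformly and set its count to $s$. Define

$$u_{i,s}(\nu)=\lim_{k\to\infty}N\,\mathbb E[\omega_i^{[k]}].$$

The limit exists by (3). We call $u=(u_{i,s})_{i\le N,\,1\le s\le K-1}$ the *profile* of the rule.

At a frozen parameter $\theta$, the count law of client $i$ is $\nu_{i,s}=|\mathcal D_i|^{-1}\sum_{q\in\mathcal D_i}\mathrm{Bin}_s(p_q)$. The rule sees a group only through its count. Hence (2) gives the long-run mean of $\Delta/(E\hat\alpha)$ as

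$$
b(\theta)=\langle u(\nu),\nabla Y\rangle=\sum_{i,s}u_{i,s}(\nu)\nabla Y_{i,s},\qquad\text{while}\qquad J=\langle\mathbf 1,Y\rangle.\tag{4}
$$

We call $b$ the *mean update*. Uniform weights have $u\equiv\mathbf 1$ and $b=\nabla J$.

We consider two settings. In the *general setting*, the datasets are arbitrary. In the *identical setting*, they coincide, $\nu$ is a single law, and we put $u_s=\frac1N\sum_iu_{i,s}$ and $Y_s=\sum_iY_{i,s}$. Then (4) holds with $u,Y\in\mathbb R^{K-1}$.

An instance with a scalar parameter is **collapsing** if:

- every $p_q(\theta)$ tends to $0$ as $\theta\to-\infty$ and to $1$ as $\theta\to+\infty$;
- $b(\theta)<0$ for every $\theta$.

It is **reversing** if, in addition, $J'(\theta)>0$ for every $\theta$.

### 3.3 Convergence Analysis

The following assumptions are in force throughout.

**Assumption 3.1 (Smooth Instance).** The data, rewards and gradients are as in Sec. 2.2. Each $z_q$ is smooth, with bounded first and second derivatives.

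**Assumption 3.2 (Small Steps).** The step sizes depend only on $T$, and all other hyperparameters are fixed. With $\gamma=E\hat\alpha$ and $\eta=\alpha\gamma/\epsilon_{\rm A}$,

$$\gamma\to0,\qquad\eta\log T\to0,\qquad\eta T\to\infty.$$

The choice $\alpha=T^{-1/4}$, $\hat\alpha=1/(ELT^{1/4})$ made in [1], where $L$ is the smoothness constant, qualifies. It gives $\eta=\Theta(T^{-1/2})$.

**Theorem 3.3 (Gradient Reversal of FGRPO).** *Fix $N\ge2$, $K\ge4$, any $B,E,W$, any RPG hyperparameters, and any two distinct lengths $\ell,\ell'$. There is a reversing instance in which all clients hold the same $2K-1$ prompts, each with response length $\ell$ or $\ell'$. It satisfies the six assumptions of [1] with $\kappa=0$.*

*For every $\theta^{[0]}\in\mathbb R$ and $\varepsilon>0$, there is a constant $C$ such that, with probability tending to one as $T\to\infty$, the following hold for all $C/\eta\le t\le T$:*

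$$
\underbrace{\max_qp_q(\theta^{[t]})\le\varepsilon}_{\text{with RPG weights}},\qquad\qquad
\underbrace{\min_qp_q(\theta^{[t]})\ge1-\varepsilon}_{\text{with uniform weights}}.
$$

The instance does not depend on $T$, the step sizes or the initialization. With the step sizes of [1], the collapse takes $O(\sqrt T)$ of the $T$ rounds. Since $J(\theta^{[T]})\to\inf J$ in probability, no guarantee of retaining a positive fraction of the initial objective can follow from the assumptions of [1].

There is no conflict with (1). By (2), $|J'|=O(\max_qp_q)$, so the left side of (1) tends to zero on this instance. Thus even a bound of the form (1) with no floor would not exclude convergence to the worst policy.

**Theorem 3.4 (Group-Size Threshold).** *Fix $N\ge2$ and any hyperparameters of FGRPO. In the identical setting:*

1. *If $K=2$, then $b$ is a positive multiple of $\nabla J$ on every instance, and no instance is collapsing.*
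2. *If $K=3$, a collapsing instance exists, but no reversing instance does.*
3. *If $K\ge4$, a reversing instance exists.*

*In the general setting, a collapsing instance exists for every $K\ge2$.*

## 4 Extensions to Other Aggregation Rules

Let $\mathcal U$ be the linear span of all values of the profile in the chosen setting.

**Theorem 4.1 (Objective or Collapse).** *For any rule with fading memory and any $K\ge2$, in either setting, exactly one of the following holds.*

1. *$\dim\mathcal U=1$. There is a fixed nonzero vector $u^0\ge0$ such that, on every instance, $b$ is a positive multiple of $\nabla\langle u^0,Y\rangle$. No instance is collapsing.*
2. *$\dim\mathcal U\ge2$. For any two distinct response lengths, there is a collapsing instance with $2K-1$ prompts per client. On it, every accuracy tends to zero from every initialization, in the sense of Theorem 3.3.*

A natural repair is to compute the weights from earlier rounds only, so that they are not correlated with the current gradient noise. The next result determines when this works.

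**Corollary 4.2 (Delayed Weights).** *Suppose a rule with fading memory ignores the current round. In the general setting, it has a collapsing instance if and only if its long-run mean weights depend on $\nu$. In particular, RPG delayed by one round has a collapsing instance for all $N\ge3$ and $K\ge2$.*

Some preference for progress is compatible with this criterion. Consider

$$\omega_i^{[t]}=\frac1N\Big(1+\frac12\Big(D_i^{[t-1]}-\frac1N\sum_jD_j^{[t-1]}\Big)\Big),\qquad D_i^{[-1]}=0.$$

These weights are nonnegative because $|D_i|\le1$. At a frozen parameter, $\mathbb E D_i^{[t]}\to0$, so $u\equiv\mathbf 1$ and $b=\nabla J$ on every instance.

The last result concerns the aggregation step of Fed-GRPO [4], taken without that method's calibration and compression steps.

**Corollary 4.3 (Dispersion Weights).** *Let $\omega_i$ be proportional to the mean within-group reward standard deviation of client $i$ in the current round, with uniform weights if all of these vanish. For $N\ge2$ and $K\ge4$, this rule has a collapsing instance with identical clients.*

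## 5 Brief Literature Survey

Biased aggregation in FL has mainly been described through surrogate objectives and error floors [5, 7]. Besides (1), the closest guarantee is that of Guo et al. [4], who bound the gradient of a time-varying weighted objective up to drift and compression floors. Charles and Rush [8] show that local steps of non-vanishing size can make FedAvg non-conservative and even periodic. In stochastic multi-objective optimization, weights computed from noisy gradients cause bias and non-convergence [9, 10]. Reddi et al. [11] make Adam converge to the worst point through its preconditioner. In our examples, the local step size vanishes, the preconditioner is asymptotically constant, and the weights see only rewards. By Corollary 4.2, removing their correlation with the gradient noise is not sufficient.

For centralized GRPO, Davis and Recht [6] identify the objective used in Sec. 2.2. Zhang [12] derives objectives for reward-dependent sampling of individual prompts. Gao et al. [13] obtain non-gradient updates when a response's reward depends on its group. Here each client has unbiased gradients of a fixed increasing objective, and the failure appears only at aggregation. The length bias identified by Liu et al. [14] compares responses of different lengths to one prompt, which our instances do not have. The cancellation behind the linear rule in Sec. 4 is related to the telescoping of signed progress in [15].

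The geometric idea is classical. Non-integrable constraints allow motion between arbitrary points, as in the theorems of Carathéodory and Chow [16] and in Schofield's analysis of voting cycles [17]. Our repeated cycles are an elementary form of convex integration [18], and the tracking lemma uses standard stochastic averaging [19]. We prove the versions we need.

## 6 Conclusion

The stationarity bound for FGRPO cannot be upgraded to an accuracy guarantee under its own assumptions. With binary rewards, small steps and $K\ge4$, RPG can reverse the gradient everywhere, even for identical clients. For a rule with fading memory, the dimension of its profile decides whether collapse is possible. We leave open whether complete collapse occurs with a single response length, with a KL penalty, or with logits linear in the parameter.

## Appendix A: Proofs

### A.1 Assumptions

Every instance satisfying Assumption 3.1 meets the six assumptions of [1].

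- **Smoothness.** Each $J_i$ has bounded first and second derivatives as a function of the logits. The logits have bounded first and second derivatives in $\theta$.
- **Unbiasedness and bounded variance.** By (2), the local gradients are unbiased and surely bounded by a constant $G$. Clients sample independently.
- **Second moment.** It is at most $G^2$.
- **Heterogeneity.** We have $\kappa\le G$, and $\kappa=0$ for identical clients.
- **RPG scores.** Since $|D_i|\le1$, we have $|h_i|\le1/\sigma_{\min}$.
- **Preconditioner.** Since $\sqrt{v^{[t]}}\le\gamma G$, its entries lie between $1/(\epsilon_{\rm A}+\gamma G)$ and $1/\epsilon_{\rm A}$.

### A.2 Proof Details

Lemmas A.1–A.4 construct an instance from a condition on the profile. Lemma A.5 shows that the stochastic algorithm follows its mean update. Lemma A.6 computes what we need about RPG.

#### A.2.1 Auxiliary Lemmas

**Lemma A.1 (Analytic Profile).** *For a rule with fading memory, $u$ is continuous. Its values on any nonempty relatively open set of laws span $\mathcal U$. Moreover, $u(\nu)\ge0$, and $u(\nu)\ne0$ whenever all entries of $\nu$ are positive.*

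*Proof.* The $k$-th approximation to $u$ is a polynomial in $\nu$. By (3), each entry of the difference of two consecutive approximations is the expectation of a function bounded by $NC_0\rho^k$. That function depends on at most $(k+2)NEB$ independent counts.

Extend these polynomials to complex vectors $\nu_i$ with $\sum_s\nu_{i,s}=1$ and $\|\nu_i\|_1<1+c$. The difference is then at most $NC_0\rho^k(1+c)^{(k+2)NEB}$, which is summable for small $c>0$. So $u$ is analytic on a convex neighborhood of the set of laws. A linear functional that annihilates $u$ on a relatively open set therefore annihilates all its values. This proves the spanning claim.

Nonnegativity is clear. Finally, $\frac1N\sum_i\nu_{i,1}u_{i,1}$ is at least the probability that all counts in the current round equal $1$, which is positive. ∎

From now on, each dataset has $2K-1$ prompts. The first $K-1$ have length $\ell$, and the last $K$ have length $\ell'\ne\ell$. Let

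$$\mathcal P=\{p:0<p_1<\dots<p_{2K-1}<1\}.$$

In the general setting, $\mathcal P$ is the product of $N$ copies of this set. We regard $Y$, $\nu$ and $J$ as functions on $\mathcal P$.

**Lemma A.2 (Independent Coordinates).** *The map $p\mapsto(Y,\nu)$ is a local diffeomorphism, where each law ranges over the hyperplane of vectors summing to one.*

*Proof.* It suffices to treat one dataset. By the Bernstein basis property, $\psi_1,\dots,\psi_{K-1}$ form a basis of the polynomials of degree at most $K-1$ that vanish at zero. Likewise, $\mathrm{Bin}_1,\dots,\mathrm{Bin}_K$ form such a basis in degree at most $K$.

Thus $(Y,\nu_1,\dots,\nu_K)$ is an invertible linear function of the sums $\sum_qp_q^j/\ell_q$ for $j<K$ and $\sum_qp_q^j$ for $j\le K$. Since $\ell\ne\ell'$, these are linearly equivalent to

$$
\sum_{q<K}p_q^j\quad(1\le j<K),\qquad\sum_{q\ge K}p_q^j\quad(1\le j<K),\qquad\sum_qp_q^K.
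$$

The Jacobian of this list is block triangular. Its diagonal blocks are Vandermonde matrices of orders $K-1$ and $K$, up to row scaling. They are nonsingular because the $p_q$ are distinct. ∎

We treat collapse and reversal together, as two modes.

- **Mode C.** Let $\Lambda$ be the whole space of vectors $Y$. A velocity at $p$ is *admissible* if $\langle u(\nu),\dot Y\rangle<0$.
- **Mode R.** Let $\Lambda=\mathbf 1^\perp$. A velocity is *admissible* if $\langle u(\nu),\dot Y\rangle<0$ and $\langle\mathbf 1,\dot Y\rangle>0$.

In both modes, the admissible pairs of a point and a velocity form an open set, which is convex in the velocity. A piecewise smooth path is admissible if all its one-sided velocities are. Let $w(\nu)$ be the orthogonal projection of $u(\nu)$ onto $\Lambda$. We use the following condition:

$$
w(\nu)\ne0\text{ whenever all entries of }\nu\text{ are positive},\qquad\dim\operatorname{span}\{w(\nu)\}\ge2.\tag{5}
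$$

**Lemma A.3 (Local Paths).** *Under (5), every $p^*\in\mathcal P$ has arbitrarily small open neighborhoods $O$ with the following property. If $p,p'\in O$ and $J(p)<J(p')$, then an admissible path in $O$ leads from $p$ to $p'$.*

*Proof.* In the coordinates of Lemma A.2, take a product of open balls $O=O_Y\times O_\nu$. Put $x_0=-w(\nu^*)\in\Lambda$. Since $\langle u(\nu^*),x_0\rangle=-\|x_0\|^2<0$, we can choose $O_\nu$ so small that

$$\langle u(\nu),x_0\rangle\le-\|x_0\|^2/2\qquad(\nu\in O_\nu).$$

By Lemma A.1 and (5), there are $\nu^+,\nu^-\in O_\nu$ such that $w(\nu^+)$ and $w(\nu^-)$ are linearly independent.

Let the endpoints be $(Y,\nu)$ and $(Y',\nu')$, and put $y=Y'-Y$. Choose $c\in(0,1/3)$ so small that $x_1=x_0+cy$ satisfies $\langle u(\cdot),x_1\rangle<0$ throughout $O_\nu$. By linear independence, for any $A$ there is $x\in\Lambda$ with $\langle u(\nu^\pm),x\rangle=\mp A$. Set

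$$x_\pm=\tfrac12(y-3x_1)\pm x.$$

For large $A$, both $\langle u(\nu^+),x_+\rangle$ and $\langle u(\nu^-),x_-\rangle$ are negative. In mode R, we also have

$$\langle\mathbf 1,x_1\rangle=c\langle\mathbf 1,y\rangle>0,\qquad\langle\mathbf 1,x_\pm\rangle=\tfrac{1-3c}2\langle\mathbf 1,y\rangle>0.$$

For an integer $k$, define a cycle of five straight segments:

1. Move the law to $\nu^+$ while adding $x_1/k$ to $Y$.
2. Keep the law fixed and add $x_+/k$.
3. Move the law to $\nu^-$ while adding $x_1/k$.
4. Keep the law fixed and add $x_-/k$.
5. Move the law to $\nu'$ while adding $x_1/k$.

Each segment is admissible, and one cycle adds $y/k$ to $Y$. After $k$ cycles, the path reaches $(Y',\nu')$. Its law stays in $O_\nu$, and its $Y$-coordinate stays within $O(1/k)$ of the segment $[Y,Y']$. For large $k$, it therefore stays in $O$. ∎

**Lemma A.4 (Global Instance).** *Under (5), there is a collapsing instance in mode C and a reversing instance in mode R.*

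*Proof.* Consider the curve $p^0(t)\in\mathcal P$ with logits $t+q$ in each dataset. Along it, $J$ is strictly increasing. For each $t$, take a neighborhood $O_t$ of $p^0(t)$ from Lemma A.3 in which the logits vary by less than $1$ from those of $p^0(t)$.

By compactness of each unit interval, there is a locally finite partition $(t_j)_{j\in\mathbb Z}$ of $\mathbb R$ such that $p^0(t_j)$ and $p^0(t_{j+1})$ lie in a common $O_t$. Join them by Lemma A.3 and concatenate. We obtain an admissible path $P:\mathbb R\to\mathcal P$ with locally finitely many corners. On its $j$-th piece, the logits are within $2$ of $t_j+q$. All accuracies thus tend to $0$ at $-\infty$ and to $1$ at $+\infty$.

Next we remove the corners. Near each one, replace $P$ by $P+\chi\,(P*\phi_r-P)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near the corner, and $\phi_r$ is a mollifier of width $r$. The new velocity is a convex combination of nearby velocities of $P$, plus the term $\chi'\,(P*\phi_r-P)=O(r)$.

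The segment between the two one-sided velocities is a compact set of admissible velocities. By openness, the new path is admissible if we first take the support of $\chi$ small and then take $r$ small. We may also keep the change in each logit below $1$, which preserves the limits.

Finally, let $Z(t)$ be the logit vector of the smoothed path. Using a locally finite sum of small bumps, choose a smooth $\xi>0$ with

$$\xi+|\xi'|\le1/(1+\|Z'\|+\|Z''\|).$$

A solution of $t'(\theta)=\xi(t(\theta))$ is an increasing diffeomorphism of $\mathbb R$. Put $z(\theta)=Z(t(\theta))$. Then $z'=Z'\xi$ and $z''=Z''\xi^2+Z'\xi\xi'$ are bounded, so Assumption 3.1 holds. By (4), admissibility gives $b<0$, and in mode R it also gives $J'>0$. ∎

**Lemma A.5 (Tracking).** *Consider a rule with fading memory and a scalar instance with $b<0$ everywhere. For all $\theta^{[0]}$ and $A$, there is $C$ such that, with probability tending to one, $\theta^{[t]}\le-A$ for all $C/\eta\le t\le T$. The symmetric statement holds if $b>0$ everywhere.*

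*Proof.* Put $X_t=\Delta^{[t]}/\gamma$ and $n=\lceil\sqrt{\log T/\eta}\,\rceil$. Then $n\eta\to0$ and $n/\log T\to\infty$. We have $|X_t|\le G$ and $|m^{[t]}|,\sqrt{v^{[t]}}\le\gamma G$. Hence each round moves $\theta$ by at most $\eta G$, and

$$\theta^{[t+1]}-\theta^{[t]}=\eta\big(m^{[t]}/\gamma+O(\gamma)\big).$$

The identity $m^{[j]}-\Delta^{[j]}=-\frac{\beta_1}{1-\beta_1}(m^{[j]}-m^{[j-1]})$ telescopes. Uniformly in $t$, it gives

$$
\frac{\theta^{[t+n]}-\theta^{[t]}}{n\eta}=\frac1n\sum_{j=t}^{t+n-1}X_j+O(\gamma+1/n).\tag{6}
$$

Fix $k$. For $j\ge k$, define $X_j^k$ as $X_j$ with the weights replaced by $\Omega_k(S^{[j-k]},\dots,S^{[j]})$. Let $b_k(\theta)$ be its mean when all local iterates are frozen at $\theta$. The function $b_k$ is Lipschitz, being a finite sum of products of bounded Lipschitz functions. By (3), both $|X_j-X_j^k|$ and $\sup|b-b_k|$ are at most $GC_0\rho^k$.

Let $\mathcal F_j$ be the history before round $j$. All local iterates in rounds $j-k,\dots,j$ lie within $(k\eta+\gamma)G$ of $\theta^{[j-k]}$. Couple these rounds with the frozen process, using the same prompts and the same uniform variables to generate rewards. Since $p_q$ and $z_q'$ are Lipschitz,

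$$\mathbb E[X_j^k\mid\mathcal F_{j-k}]=b_k(\theta^{[j-k]})+O_k(\eta+\gamma).$$

Along each residue class of $j$ modulo $k+1$, the variables $X_j^k-\mathbb E[X_j^k\mid\mathcal F_{j-k}]$ are bounded martingale differences. Apply Azuma's inequality and a union bound. The probability that their average over some block of $n$ rounds exceeds a fixed tolerance in absolute value is $O_k(Te^{-cn})$ for some $c>0$, and this tends to zero.

The first $k$ rounds contribute $O(k/n)$ to a block average. Also, $|\theta^{[j-k]}-\theta^{[t]}|\le(n+k)\eta G\to0$ within a block starting at $t$. Given $\zeta>0$, choose $k$ large and then let $T\to\infty$. By (6), with probability tending to one,

$$
\big|\theta^{[t+n]}-\theta^{[t]}-n\eta\,b(\theta^{[t]})\big|\le\zeta n\eta\qquad\text{for all }0\le t\le T-n.\tag{7}
$$

We may assume $A\ge|\theta^{[0]}|$. Choose $\zeta>0$ with $b\le-2\zeta$ on $[-A-1,A+1]$, and split the rounds into consecutive blocks. By (7), a block starting in this interval lowers $\theta$ by at least $\zeta n\eta$. No block moves $\theta$ by more than $n\eta G=o(1)$. So the iterate passes below $-A-1$ within $(2A+2)/(\zeta\eta)+n$ rounds. Afterwards, it never exceeds $-A-1+2n\eta G\le-A$. ∎

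**Lemma A.6 (Profile of RPG).** *RPG has fading memory and the following properties.*

1. *In the identical setting, $u_s(\nu)$ is strictly increasing in $s$ for every $\nu$.*
2. *There is a positive function $U$ with $U(0)=1$ such that, at point masses,*
$$u_{i,s}(\delta_{r_1},\dots,\delta_{r_N})=U(s-r_i).$$
*Its increments $I_j=U(j+1)-U(j)$ satisfy $I_{-1},I_0>0$ and $I_{-1}I_1<I_0^2$.*

*Proof.* Compare the original rule with one restarted at round $t-k$. Their baselines contract at rate $1-\lambda$. If $\iota<1$, their volatilities contract at rate $\iota$, up to the exponentially small difference of the baselines. If $\iota=1$, the volatilities coincide. Their temperatures at round $t$ differ by an amount exponentially small in $k$. The weights are Lipschitz in these quantities, so (3) holds.

For part 1, fix the past and regard $h_i$ as a function of the current gain $D_i$. Where the clip is inactive, its derivative is $(\iota\sigma_i^{[t-1]}+\epsilon_{\rm R})/(\sigma_i^{[t]}+\epsilon_{\rm R})^2$. Where the clip is active, the derivative is $1/(\sigma_i^{[t]}+\epsilon_{\rm R})$. Thus, almost everywhere,

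$$
\frac{\iota\sigma_{\min}}{(\sigma_{\max}+\epsilon_{\rm R})^2}\le\frac{\partial h_i}{\partial D_i}\le\frac1{\sigma_{\min}}.\tag{8}
$$

The weights are bounded away from $0$ and $1$. Raising a count in the last $W$ steps by one therefore raises that client's weight by at least a constant independent of the history. Earlier counts of the round have no effect. This proves part 1.

For part 2, constant counts make each baseline converge to $r_i/K$. Each volatility converges to $\sigma_*$, where $\sigma_*=\sigma_{\min}$ if $\iota<1$ and $\sigma_*=\sigma^{[-1]}$ otherwise. Changing one count in the window by $j$ gives that client the limiting score $\tau_{\min}x_j$, where

$$
x_j=\frac{D}{\tau_{\min}\big(\mathrm{clip}(\iota\sigma_*+(1-\iota)|D|,\sigma_{\min},\sigma_{\max})+\epsilon_{\rm R}\big)},\qquad D=\frac j{WBK}.
$$

All other scores tend to zero. With $M=N-1$ and $f(x)=e^x/(e^x+M)$, we obtain

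$$U(j)=1-\frac WE+\frac WE\,Nf(x_j).$$

We have $x_{-j}=-x_j$ and $x_1>0$. Also $x_2\le2x_1$, since the denominator is nondecreasing in $|D|$. Put $y=e^{x_1}>1$. Direct calculation gives

$$
\begin{gathered}
f(0)-f(-x_1)=\frac{M(y-1)}{N(1+My)},\qquad f(x_1)-f(0)=\frac{M(y-1)}{N(y+M)},\\
f(2x_1)-f(x_1)=\frac{My(y-1)}{(y^2+M)(y+M)}.
\end{gathered}\tag{9}
$$

Hence $I_{-1},I_0>0$, and

$$\frac{I_1}{I_0}\le\frac{Ny}{y^2+M}<\frac{1+My}{y+M}=\frac{I_0}{I_{-1}}.$$

The strict inequality follows from the identity

$$(1+My)(y^2+M)-Ny(y+M)=M(y-1)^2(y+1).\qquad∎$$

#### A.2.2 Main Proof

**i) The dichotomy (Theorem 4.1).** By Lemma A.1, $\dim\mathcal U\ge1$. If $\dim\mathcal U\ge2$, then (5) holds in mode C. Lemma A.4 gives the instance, and Lemma A.5 gives the behavior of the iterates.

If $\dim\mathcal U=1$, let $u^0$ be a nonzero value of the profile. Then $u(\nu)=c(\nu)u^0$, with $c(\nu)>0$ whenever all entries of $\nu$ are positive. By (4), $b=c(\nu)\nabla\Phi$ for $\Phi=\langle u^0,Y\rangle>0$. On a collapsing instance, $\Phi$ would be strictly decreasing in $\theta$ and would tend to zero at $-\infty$. This contradicts $\Phi>0$.

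**ii) The threshold (Theorem 3.4).** First take the identical setting. For $K=2$, the profile is a scalar and $J=Y_1$, so part i) applies.

For $K=3$, Lemma A.6 gives

$$u(\delta_0)=(U(1),U(2)),\qquad u(\delta_1)=(U(0),U(1)),\qquad u(\delta_2)=(U(-1),U(0)).$$

If these vectors were proportional, then $U(-1),\dots,U(2)$ would be a geometric progression. Its increments would satisfy $I_{-1}I_1=I_0^2$, which is false. So $\dim\mathcal U=2$, and a collapsing instance exists.

On the other hand, (4) gives

$$b=u_1J'+(u_2-u_1)Y_2',\qquad u_2>u_1\ge0.$$

A reversing instance would have $Y_2'<0$ everywhere. This is impossible, because $Y_2>0$ and $Y_2\to0$ at $-\infty$.

For $K\ge4$, we verify (5) in mode R. Since $u_2>u_1$, the profile is never a multiple of $\mathbf 1$, so $w\ne0$. The vector $(u_2-u_1,u_3-u_2)$ is a linear function of $w$. It equals $(I_0,I_1)$ at $\delta_1$ and $(I_{-1},I_0)$ at $\delta_2$. These two vectors have determinant $I_0^2-I_{-1}I_1>0$. Thus (5) holds, and Lemma A.4 gives a reversing instance.

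In the general setting, the pair $(u_{1,1},u_{2,1})$ equals $(1,1)$ at $(\delta_1,\dots,\delta_1)$ and $(U(1),1)$ at $(\delta_0,\delta_1,\dots,\delta_1)$. Since $U(1)>1$, we have $\dim\mathcal U\ge2$ for every $K\ge2$.

**iii) Reversal (Theorem 3.3).** Take the instance constructed in part ii) for $K\ge4$. It satisfies the assumptions of [1] by Sec. A.1. Choose $A$ such that all accuracies are at most $\varepsilon$ on $(-\infty,-A]$ and at least $1-\varepsilon$ on $[A,\infty)$. The mean update is negative everywhere for RPG. For uniform weights, it equals $J'>0$. Applying Lemma A.5 to both rules proves the theorem.

**iv) Other rules (Corollaries 4.2 and 4.3).** If a rule ignores the current round, then $u_{i,s}(\nu)=N\bar\omega_i(\nu)$, where $\bar\omega$ is its long-run mean weight vector. Probability vectors span a line exactly when they all coincide. Theorem 4.1 therefore gives the stated criterion.

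For delayed RPG, $\bar\omega$ is uniform when all laws equal $\delta_0$. Now change the first law to $(\delta_0+\delta_K)/2$. Since the baselines forget their initial values, we may start client 1's baseline at $1/2$ and the others at $0$. The other scores then vanish. The symmetry $\bar R_1\mapsto1-\bar R_1$ shows that $h_1$ is symmetrically distributed. Moreover, $|D_1|\ge1/2$ with probability at least $2^{-WB}$ in every round. The calculation in (9), with $y=e^x$, gives

$$f(x)+f(-x)-\frac2N=\frac{M(M-1)(y-1)^2}{N(y+M)(1+My)}.$$

For $N\ge3$, this is nonnegative, and it is bounded away from zero on compact sets that exclude $x=0$. Hence $\bar\omega_1>1/N$, which proves Corollary 4.2.

The dispersion rule has no memory, and a group with count $s$ has standard deviation $a_s$. In the identical setting,

$$u_s(\delta_r)=N\,\frac{(EB-1)a_r+a_s}{(NEB-1)a_r+a_s}.$$

Thus $u(\delta_0)=N\mathbf 1$. For $K\ge4$ we have $a_2>a_1$, so $u_2(\delta_1)>u_1(\delta_1)=1$. Therefore $\dim\mathcal U\ge2$, which proves Corollary 4.3. ∎

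**Remark A.7.** Large batches force the construction to oscillate many times. In the identical setting, extend the definition of $u_s$ to $s=0$ and $s=K$. Then $\sum_{s=0}^K\nu_su_s=1$. The upper bound in (8) gives $|u_s-u_{s'}|\le N/(4\tau_{\min}\sigma_{\min}EB)$, so the same bound holds for $|u_s-1|$. Along the flow $\dot\theta=b$, we have $\langle u,\dot Y\rangle=\|b\|^2\ge0$, and hence

$$\dot J\ge-\frac{N}{4\tau_{\min}\sigma_{\min}EB}\,\|\dot Y\|_1.$$

With the other hyperparameters fixed, losing a fixed amount of objective along this flow requires total variation $\Omega(EB)$ in $Y$. Short runs with large batches, such as those reported in [1], therefore need not show the effect. By Theorem 3.3, no finite batch size removes it in the worst case.
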